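# Steering the warm start: a convergent rank-one bilevel gradient method and its optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some estimates of the bilevel gradient use only first-order derivatives at points that the lower-level solver has already produced. The rank-one method BSG-1 of Giovannelli, Kent, and Vicente is of this kind, but it comes without a convergence theory. We ask what can be achieved with this information.

We show that the rank-one formula becomes accurate once a baseline is subtracted and the upper level steers the solver's warm start. Suppose that there are $n$ upper-level variables and that the mixed lower-level Hessian has full row rank. The resulting method finds an $\epsilon$-stationary point with $O(\epsilon^{-2}+n+n/(\epsilon\log(2+n\epsilon)))$ inexact lower-level solves, against $O(n\epsilon^{-2})$ for finite differences. For $n\ge\epsilon^{-1-\delta}$, with any fixed $\delta>0$, this is optimal among deterministic methods with the same information, including the logarithm in the denominator. If either the rank condition or the lower-level gradients are withdrawn, order $n\epsilon^{-2}$ solves are necessary in high dimension.

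## 1 Introduction

In a bilevel problem, one decision is evaluated through the optimal response to it. The response is often computed by a solver that knows nothing about the upper-level goal. We consider
$$
\min_{x\in\mathbb R^n} f(x)=f_u(x,y(x)),\qquad y(x)=\operatorname*{argmin}_{y\in\mathbb R^m}f_\ell(x,y), \tag{BLP}
$$
where the upper-level (UL) function $f_u$ may be nonconvex and the lower-level (LL) function $f_\ell$ is strongly convex in $y$. Write
$$
a=\nabla_xf_u,\qquad b=\nabla_yf_u,\qquad M=\nabla^2_{yx}f_\ell\in\mathbb R^{m\times n},\qquad B=\nabla^2_{yy}f_\ell,
$$
all evaluated at $(x,y(x))$. The adjoint gradient is
$$
\nabla f=a-M^\top B^{-1}b. \tag{1.1}
$$
A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

### 1.1 The rank-one formula

Giovannelli, Kent, and Vicente [8] replace the Hessians in (1.1) by outer products of gradients. Their BSG-1 method uses
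$$
g^{1}=\nabla_xf_u-\frac{\nabla_yf_\ell^\top\nabla_yf_u}{\nabla_yf_\ell^\top\nabla_yf_\ell}\,\nabla_xf_\ell, \tag{1.2}
$$
evaluated at the approximate LL solution returned by a warm-started solver. They report good results on continual learning and note that the method has no theoretical foundation.

One feature separates (1.2) from the other methods in [8]. It uses no second-order derivatives, and it never evaluates a function at a point $y$ of its own choosing. We call such a method *passive*; Subsection 2.1 gives the formal model. Can a passive method converge faster than finite differences in $x$, and what is the best rate?

### 1.2 Bilevel descent without second-order derivatives

If $\nabla f_\ell$ can be evaluated anywhere, fully first-order methods [11] attain the dimension-free bound $\tilde O(\epsilon^{-2})$ [5]. They are not passive, because they minimize a combination of $f_\ell$ and $f_u$ over $y$. Neither is the BSG-N-FD method of [8], which displaces $y$ along adjoint directions.

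Other methods use LL responses but no LL derivatives [12, 15, 18], and their error estimates grow with the dimension. The benchmark here is gradient descent with finite differences, which takes $O(n\epsilon^{-2})$ LL solves. We know of no better passive bound under our assumptions.

A third group recycles the solver's work. SHINE [16] reuses its quasi-Newton matrices, with guarantees that require uniformly independent steps or extra evaluations in directions dictated by the UL problem. Natural hypergradient descent [10] reuses its stochastic gradients, but relies on a Fisher information identity and on mixed second-order derivatives.

The closest precedent for our method is Domke's differentiation by perturbation [6]. When $M$ is a known multiple of the identity, moving $x$ along $b$ yields the adjoint gradient. For us, $M$ is unknown and varies with $x$, and products with $M^\top$ cannot be requested.

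### 1.3 Contributions of the paper

The first contribution is a convergent version of BSG-1. If $M$ has full row rank, the method takes
$$
O\!\left(\epsilon^{-2}+n+\frac{n}{\epsilon\log(2+n\epsilon)}\right) \tag{1.3}
$$
inexact LL solves (Theorem 4.1). The dimension does not multiply $\epsilon^{-2}$. A variant takes $O(\epsilon^{-2}+n+m/\epsilon)$ solves.

The second contribution is a matching lower bound (Theorem 5.1). The same doubling effect produces the logarithm in both bounds. An approximate inverse of $M$ can be carried a constant distance further at twice the cost. Conversely, there is a path of orthogonal matrices of length $O(\log n)$ at whose end inversion takes $\Omega(n)$ products.

We also show that the improvement needs both the rank condition and the LL gradients (Theorem 5.5). For $n\ge C\epsilon^{-2}\log n$, the deterministic complexities are as follows.

| Method | $M$ of full row rank | No rank condition |
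|---|---|---|
| Passive, not using $\nabla f_\ell$ | $\Theta(n\epsilon^{-2})$ | $\Theta(n\epsilon^{-2})$ |
| Passive | $\Theta\big(n+n/(\epsilon\log n)\big)$ | $\Theta(n\epsilon^{-2})$ |

Several tools are classical. The method uses finite-difference products with lagged preconditioners [9] and the inverse update of Schulz and Ulm [17, 19]. The lower bounds use resisting oracles [14], a hidden valley as in [20], and the chains of [4, 1]. The cyclic shift is a standard hard case for GMRES [13], and the cost of a missing adjoint in operator learning is studied in [3].

### 1.4 Organization of this paper

Section 2 describes the model and the method. Section 3 states the assumptions and sensitivity results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists what remains open. Vector norms are Euclidean, and matrices and higher derivatives carry the induced norms.

## 2 The steered rank-one method

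### 2.1 Passive methods

When the UL point changes from $x'$ to $x$, a warm-started solver begins at $y(x')$. A *probe* $(x,x')$ returns $y(x')$, together with the values and gradients of $f_u$ and $f_\ell$ at $(x,y(x'))$. It costs one LL solve, and $x'=x$ is allowed. The solver is treated as a black box.

A *passive method* is a deterministic algorithm that accesses the problem only through adaptively chosen probes. Our lower bounds allow exact probes. Our method uses only the returned gradients, and each may have an arbitrary error of norm at most $\nu$. This covers inexact LL solves and bounded sampling errors. We denote by $\hat a$ and $\hat b$ the readings of $a$ and $b$ from the probe $(x,x)$.

### 2.2 Steering the residual

Fix $h>0$. For $v\in\mathbb R^n\setminus\{0\}$, put $x'=x-hv/\|v\|$ and form, from the possibly inexact readings,
$$
\hat M_x(v)=\frac{\|v\|}{h}\nabla_yf_\ell(x,y(x')),\qquad
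\hat H_x(v)=\frac{\|v\|}{h}\big[\nabla_xf_\ell(x,y(x'))-\nabla_xf_\ell(x,y(x))\big]. \tag{2.1}
$$
Set both to zero when $v=0$. They cost at most two probes and approximate $Mv$ and $Hv$, where $H=M^\top B^{-1}M$. Our gradient estimate is
$$
g=\hat a-\gamma\hat H_x(v),\qquad \gamma\in\operatorname*{argmin}_{0\le\gamma\le2}\|\hat b-\gamma\hat M_x(v)\|. \tag{2.2}
$$
Apart from the clipping of $\gamma$, this is (1.2) with the LL gradients read at the warm start and the baseline $\nabla_xf_\ell(x,y(x))$ subtracted. *Steering* means choosing $v$ so that $Mv\approx b$. The residual of the warm start is then nearly parallel to $b$.

### 2.3 Approximate inverses

To steer, we keep a routine $\mathcal S:\mathbb R^m\to\mathbb R^n$ that approximates a right inverse of $M$. It is built in two ways, using constants $\Lambda$ and $p$ fixed in Section 3.

*Calibration at $x$* sets $\mathcal S$ to the pseudoinverse of $[\hat M_x(e_1),\dots,\hat M_x(e_n)]$.

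*Updating at $x$* replaces $\mathcal S$ by the routine $\mathcal S^+$ that, on input $r$, computes
$$
\begin{aligned}
&v_1=\mathcal S(r),\qquad v_2=v_1+\mathcal S\big(r-\hat M_x(v_1)\big),\\
&w_0=v_2,\qquad w_{i+1}=w_i-\hat H_x(w_i)/\Lambda\quad(0\le i<p),\\
&\mathcal S^+(r)=v_2-w_p .
\end{aligned} \tag{2.3}
$$
The first line is a Schulz step. The other two approximately remove the component in the kernel of $M(x)$. Creating $\mathcal S^+$ is free, but each call makes two calls to $\mathcal S$ and at most $2(p+1)$ further probes at the stored point $x$.

### 2.4 The method

> **Algorithm 1 (Steered BSG-1).**
>
> **Input:** $x_0$, $\epsilon\in(0,1]$, $h>0$, and an integer $\tau\ge1$. Set $\alpha=\epsilon/(16\Lambda^2)$ and $K=\lfloor1/\epsilon\rfloor$.
>
> **For** $k=0,1,2,\dots$ **do**
>
> **Step 1.** If $K\tau$ divides $k$, calibrate at $x_k$. Otherwise, if $K$ divides $k$, update at $x_k$. In both cases reset $v=0$.
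>
> **Step 2.** Read $\hat a,\hat b$ at $x_k$. While $r=\hat b-\hat M_{x_k}(v)$ has norm above $\alpha$, replace $v$ by $v+\mathcal S(r)$.
>
> **Step 3.** Compute $g_k$ by (2.2), using the last readings. If $\|g_k\|\le\epsilon/2$, return $x_k$. Otherwise set $x_{k+1}=x_k-\alpha g_k/\|g_k\|$.
>
> **End do**

## 3 Assumptions and sensitivity

### 3.1 General assumptions

The first assumption is standard [7].

**Assumption 3.1 (Smoothness and boundedness).** For some $L\ge1$, the maps $\nabla f_u$, $\nabla f_\ell$, and $\nabla^2f_\ell$ are $L$-Lipschitz. Moreover, $\|\nabla_yf_u\|\le L$ and $\nabla^2_{yy}f_\ell\succeq L^{-1}I$ everywhere, and $f(x_0)-\inf f\le L$.

The second says that the UL variables can move the LL solution in every direction.

**Assumption 3.2 (Full row rank).** $M(x)M(x)^\top\succeq L^{-2}I$ on the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$.

This requires $m\le n$. It holds for the unconstrained synthetic problems in [8]. In data reweighting, where the columns of $M$ are sample gradients, it asks that they span $\mathbb R^m$ uniformly.

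In Sections 3 and 4, implied constants depend only on $L$. The Jacobian of $y(x)$ is $-B^{-1}M$, which is bounded. Hence $a,b,M,B,B^{-1}$, this Jacobian, and $\nabla f$ are Lipschitz in $x$. We can therefore fix $\Lambda=\Lambda(L)\ge1$ such that:

- $b$, $M$, and $\nabla f$ are $\Lambda$-Lipschitz;
- $b$, $M$, $H$, and $M^\top B^{-1}$ have norm at most $\Lambda$;
- on $\mathcal L$, the $m$ singular values of $M$ and the nonzero eigenvalues of $H$ are at least $1/\Lambda$.

### 3.2 Sensitivity of the rank-one direction

We first identify what the original formula computes.

**Proposition 3.1.** *Under Assumption 3.1, let $\tilde y\ne y(x)$ and $r=\nabla_yf_\ell(x,\tilde y)$. At $(x,\tilde y)$, formula (1.2) satisfies*
$$
g^1-\nabla f(x)=M^\top B^{-1}\Big(I-\frac{rr^\top}{\|r\|^2}\Big)b-\frac{r^\top\nabla_yf_u(x,\tilde y)}{\|r\|^2}\nabla_xf_\ell(x,y(x))+O(\|r\|).
$$

**Proof.** Strong convexity gives $\|\tilde y-y(x)\|\le L\|r\|$. Taylor expansion gives $r=B(\tilde y-y(x))+O(\|r\|^2)$, and then
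$$
\nabla_xf_\ell(x,\tilde y)=\nabla_xf_\ell(x,y(x))+M^\top B^{-1}r+O(\|r\|^2).
$$
Insert this in (1.2). The scalar coefficient there is at most $L/\|r\|$ in absolute value, and $\nabla f_u(x,\tilde y)=(a,b)+O(\|r\|)$. ∎

The second error term can blow up as the LL solve becomes exact, and the baseline removes it. The first can persist even for zero-residual least squares. Take $n=m=2$, $f_\ell=\frac12\|y-x\|^2$, and $f_u=\frac12\|x\|^2+y_2$. Start $x$ and $y$ on the first axis, and use inexact gradient descent at the lower level. Then $r\perp b$ throughout, so BSG-1 stays on that axis, where $\|\nabla f\|\ge1$. Steering removes this term.

**Lemma 3.2.** *Under Assumption 3.1, if $\nu\le h^2$, there is $\eta=O(h)$ such that, for all $x$ and $v$,*
$$
\|\hat M_x(v)-M(x)v\|\le\eta\|v\|,\qquad \|\hat H_x(v)-H(x)v\|\le\eta\|v\|.
$$

**Proof.** With $e=v/\|v\|$, we have $y(x')-y(x)=hB^{-1}Me+O(h^2)$. Expand $\nabla f_\ell(x,\cdot)$ at $y(x)$. The $y$-block at $y(x')$ is $hMe+O(h^2)$, and the change in the $x$-block is $hHe+O(h^2)$. The reading errors add at most $2\nu$. ∎

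### 3.3 Accuracy of the approximate inverses

Call $\mathcal S$ a *$\vartheta$-inverse at $x$* if, for all $r$ and all admissible reading errors,
$$
\|M(x)\mathcal S(r)-r\|\le\vartheta\|r\|,\qquad\|\mathcal S(r)\|\le2\Lambda\|r\|.
$$

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, there are $p$ and $c>0$, depending only on $L$, such that the following hold when $\sqrt n\,\eta\le c$ and $x\in\mathcal L$.*

1. *Calibration at $x$ gives a $\frac14$-inverse at $x$.*
2. *A $\frac14$-inverse at $x$ is a $\frac38$-inverse at every point within distance $1/(16\Lambda^2)$ of $x$.*
3. *Updating a $\frac38$-inverse at $x$ gives a $\frac15$-inverse at $x$, with $\|\mathcal S^+(r)\|\le\frac32\Lambda\|r\|$.*

**Proof.** Write $M=M(x)$.

(1) The calibrated matrix $\hat M$ satisfies $\|\hat M-M\|\le\sqrt n\,\eta\le1/(8\Lambda)$. Thus it has full row rank, $\|\hat M^\dagger\|\le8\Lambda/7$, and $\|M\hat M^\dagger-I\|\le1/7$.

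(2) Over this distance $M$ changes by at most $1/(16\Lambda)$. This adds at most $\|r\|/8$ to the residual.

(3) Let $r_1=r-\hat M_x(v_1)$. Then $\|r_1\|\le(\frac38+2\Lambda\eta)\|r\|\le\|r\|$, so $\|v_2\|\le4\Lambda\|r\|$. From
$$
r-Mv_2=[r_1-M\mathcal S(r_1)]+[\hat M_x(v_1)-Mv_1]
$$
we obtain, for small $c$,
$$
\|r-Mv_2\|\le\big(\tfrac9{64}+3\Lambda\eta\big)\|r\|\le\tfrac16\|r\|.
$$
Let $\Pi$ be the orthogonal projector onto the row space of $M$, and let $P=I-H/\Lambda$. Then $\|P\|\le1$ and $\|P^p-(I-\Pi)\|\le(1-\Lambda^{-2})^p$. Since $\|w_{i+1}-Pw_i\|\le\eta\|w_i\|$,
$$
\|\mathcal S^+(r)-\Pi v_2\|\le\big[(1-\Lambda^{-2})^p+(1+\eta)^p-1\big]\,4\Lambda\|r\|.
$$
Choose $p$, and then $c$, so that the right-hand side is at most $\|r\|/(40\Lambda)$. Both claims follow from $M\Pi v_2=Mv_2$ and $\|\Pi v_2\|\le\Lambda\|Mv_2\|\le\frac76\Lambda\|r\|$. ∎

## 4 Convergence rate of the steered method

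**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. Let $h=c\min\{\epsilon,n^{-1/2}\}$, with $c=c(L)>0$ small enough, and let $\nu\le h^2$. Then Algorithm 1 returns an $\epsilon$-stationary point after*
$$
O\!\left(2^\tau\epsilon^{-2}+n+\frac{n}{\epsilon\tau}\right) \tag{4.1}
$$
*probes. The choice $\tau=\lceil\frac12\log_2(2+n\epsilon)\rceil$ gives (1.3).*

**Proof.** Put $V=16\Lambda^2$. Take $c$ so small that Lemma 3.3 applies and $\nu+\eta V\le\alpha/16$. An *epoch* is a block of $K$ iterations starting at a multiple of $K$. We show by induction along the run that $x_k\in\mathcal L$ and $\|v\|\le V$.

The iterates move at most $K\alpha\le1/(16\Lambda^2)$ in one epoch. By Lemma 3.3, $\mathcal S$ is therefore a $\frac38$-inverse at $x_k$ whenever it is used in Step 2 or is about to be updated.

*Steering.* A pass of Step 2 with residual $r$ changes $v$ by at most $2\Lambda\|r\|$. If $\|v\|\le V$ before and after the pass, the next residual satisfies
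$$
\|r^+\|\le\tfrac38\|r\|+2\eta V\le\tfrac38\|r\|+\tfrac18\alpha\le\tfrac12\|r\|.
$$
Let $r_0$ be the first residual of the iteration. Up to and including the current pass, $v$ has thus changed by at most $4\Lambda\|r_0\|$.

In the first iteration of an epoch, $\|r_0\|=\|\hat b\|\le2\Lambda$. This iteration takes $O(\log(2/\epsilon))$ passes and keeps $\|v\|\le V/2$. In each later iteration, the previous stopping test and the Lipschitz bounds give
$$
\|r_0\|\le\alpha+2(\nu+\eta V)+\Lambda\alpha(1+V)\le2\Lambda V\alpha .
$$
These iterations take $O(1)$ passes each. Together they change $v$ by at most $8\Lambda^2V\alpha K\le V/2$. Hence $\|v\|\le V$ is preserved.

*Descent.* Since $\gamma=1$ is admissible in (2.2),
$$
\|b-\gamma Mv\|\le\alpha+\nu+2\eta V\le\tfrac98\alpha .
$$
The identity
$$
g_k-\nabla f(x_k)=(\hat a-a)-\gamma\big(\hat H_{x_k}(v)-Hv\big)+M^\top B^{-1}(b-\gamma Mv)
$$
now yields $\|g_k-\nabla f(x_k)\|\le2\Lambda\alpha\le\epsilon/8$. A returned point is therefore $\epsilon$-stationary. If the method does not stop, then
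$$
f(x_{k+1})\le f(x_k)-\alpha\big(\|g_k\|-\tfrac18\epsilon\big)+\tfrac12\Lambda\alpha^2\le f(x_k)-\tfrac14\alpha\epsilon .
$$
Thus $x_{k+1}\in\mathcal L$, which completes the induction.

*Cost.* There are $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-1})$ epochs, and hence $O(\epsilon^{-2})$ passes. At most $\tau-1$ updates are nested, so a pass costs $O(2^\tau)$ probes. There are $1+O(1/(\epsilon\tau))$ calibrations, each costing $n$ probes. This proves (4.1). For the stated $\tau$,
$$
2^\tau\le2\sqrt{2+n\epsilon}=O\big(1+n\epsilon/\log(2+n\epsilon)\big),
$$
which gives (1.3). ∎

When $m$ is much smaller than $n$, it is cheaper to store each update as a matrix.

**Corollary 4.2.** *In the setting of Theorem 4.1, calibrate only at $x_0$, and update at the start of every later epoch. Replace each updated routine by the matrix $[\mathcal S^+(e_1),\dots,\mathcal S^+(e_m)]$. Then $O(\epsilon^{-2}+n+m/\epsilon)$ probes suffice.*

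**Proof.** If $\mathcal S$ is a matrix and the products are exact, (2.3) defines a linear map satisfying Lemma 3.3(3). Each computed column differs from the corresponding column of that map by $O(\eta)$. The stored matrix is therefore within $O(\sqrt m\,\eta)$ of it, and is a $\frac14$-inverse for small $c$. The preceding proof applies, with $O(m)$ probes per update and $O(1)$ per pass. ∎

## 5 Lower bounds for passive methods

All constants in this section are absolute. We use two fixed smooth functions.

- The step $\Gamma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'>0$ in between.
- The map $\rho(z)=\varphi(\|z\|)z/\|z\|$ has a concave nondecreasing profile, with $\varphi(t)=t$ for $t\le2$ and $\varphi(t)=3$ for $t\ge4$. It is $1$-Lipschitz, and its first three derivatives are bounded independently of the dimension.

We also use the spherical cap bound [2]. If $u$ is uniform on the unit sphere of a $d$-dimensional subspace, $z\ne0$, and $\delta>0$, then
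$$
\mathbb P(u^\top z\ge\delta\|z\|)\le e^{-d\delta^2/2}. \tag{5.1}
$$
We count a method's output $x$ as one last probe $(x,x)$.

### 5.1 The full-rank case

**Theorem 5.1.** *There are constants $L$ and $c>0$ such that the following holds whenever $1/n\le\epsilon\le c$. Any passive method that finds an $\epsilon$-stationary point of every problem with $m=n$ satisfying Assumptions 3.1 and 3.2 needs, in the worst case, at least*
$$
c\left(n+\frac{n}{\epsilon\log n}\right)
$$
*probes.*

The construction starts from a short path to a signed cyclic shift, along which every matrix is orthogonal and upper Hessenberg.

**Lemma 5.2.** *Let $q=2^\tau$. There is a smooth path $W(s)$ of orthogonal $q\times q$ matrices, with its first three derivatives bounded independently of $q$, such that:*

1. *$W(s)=I$ for $s\notin(0,2\tau+1)$;*
2. *$W(s)e_q=e_1$ for $s\in[\tau,\tau+1]$;*
3. *$W(s)e_i\in\operatorname{span}\{e_1,\dots,e_{i+1}\}$ for all $s$ and all $i<q$.*

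**Proof.** For $0\le j\le\tau$, set $W_je_i=e_{i+1-2^j}$ if $2^j$ divides $i$, and $W_je_i=-e_{i+1}$ otherwise. Then $W_0=I$ and $W_\tau e_q=e_1$.

Consider a block $\{l+1,\dots,l+2^j\}$, where $2^j$ divides $l$, and put $i=l+2^{j-1}$. In this block, $W_{j-1}$ and $W_j$ differ only in columns $i$ and $l+2^j$. Join them by
$$
e_i\mapsto\cos\phi\,e_{l+1}-\sin\phi\,e_{i+1},\qquad
e_{l+2^j}\mapsto\sin\phi\,e_{l+1}+\cos\phi\,e_{i+1}.
$$
For $s\in[j-1,j]$, do this in all blocks at once, with $\phi=\frac\pi2\Gamma(s-j+1)$. The blocks are disjoint, so orthogonality, property 3, and the derivative bounds hold. Keep $W=W_\tau$ on $[\tau,\tau+1]$, and then reverse the path. ∎

A *gate* is a path $R(s)=I+Q(W(s)-I)Q^\top$, where $Q$ has $q$ orthonormal columns, at least $2q$ rows, and first column $e_1$. Each $R(s)$ is orthogonal. The interval $[\tau,\tau+1]$ is the *core* of the gate. A *request* asks for a product $R(s)z$ or $R'(s)z$, at any $s$.

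**Lemma 5.3.** *Adaptive requests can be answered consistently with a single $Q$ so that each of the first $q-1$ requested vectors $z$ satisfies $e_1^\top R(s)z=0$ throughout the core.*

**Proof.** On receiving the $i$th vector $z_i$, with $i<q$, choose column $i+1$ of $Q$ orthogonal to the earlier columns and to $z_1,\dots,z_i$. There are fewer than $2q$ constraints. If the requests end early, complete $Q$ in the same way.

Then $Q^\top z_i\in\operatorname{span}\{e_1,\dots,e_i\}$. Property 3 holds for both $W$ and $W'$, so the $i$th answer depends only on the columns already chosen. In the core, $R(s)^\top e_1=Qe_q$, which is orthogonal to $z_1,\dots,z_{q-1}$. ∎

**The hard problem.** We construct a valley that passes through $T$ gates and turns in a hidden direction inside each core. Let $q=2^\tau$ be the largest power of two not exceeding $n/4$, and let $d=n-1-2q$. Split
$$
x=(t,z,\zeta),\quad y=(s,w,\omega)\quad\text{in }\ \mathbb R\times\mathbb R^{2q}\times\mathbb R^d .
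$$
For a slope $\beta\in(0,\frac12]$, put
$$
T=\big\lfloor1/(\beta(2\tau+1))\big\rfloor,\qquad t_*=6+T(2\tau+1).
$$
Let $R(s)$ consist of $T$ consecutive translated gates on $[6,t_*]$, each with its own $Q$, and let $R=I$ elsewhere.

Let $\kappa_0,\dots,\kappa_T\in\mathbb R^d$ be unit vectors with $\kappa_j\perp\kappa_{j-1}$, where $\kappa_0$ is fixed. On the $j$th core $[s_j,s_j+1]$, define
$$
\kappa(s)=\cos\phi\,\kappa_{j-1}+\sin\phi\,\kappa_j,\qquad\phi=\tfrac\pi2\Gamma(s-s_j).
$$
Extend $\kappa$ continuously so that it is locally constant outside the cores.

Put $\theta(t)=1-\Gamma(2t)$ and $\Xi(t)=\int_0^t\Gamma$. Let
$$
D(s)=1+2\beta\int_{-1}^s\Gamma(t+1)\,\Gamma(t_*+1-t)\,dt .
$$
Then $1\le D\le11$ and $D'\ge0$, with $D'=2\beta$ on $[0,t_*]$. Writing $u=(z-e_1,\zeta-\kappa_0)$, define
$$
\begin{aligned}
f_\ell&=\tfrac{C_2}{2}(s-t)^2+\tfrac12\|\omega-\zeta\|^2+\tfrac12\|w\|^2-C_1\rho(w/C_1)^\top R(s)\rho(z),\\
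f_u&=\beta s-D(s)\,\theta\big(\|w-e_1\|^2+\|\omega-\kappa(s)\|^2\big)+\Xi\big(\sqrt{1+\|u\|^2}-t\big).
\end{aligned} \tag{5.2}
$$
The initial point is $x_0=(1,e_1,\kappa_0)$. The *valley* is the set of $x$ for which the factor $\theta$ is positive at $y(x)$.

**Lemma 5.4.** *For suitable $C_1$ and $C_2$, problem (5.2) satisfies Assumptions 3.1 and 3.2 with an absolute constant $L$, and*
$$
y(x)=(t,R(t)\rho(z),\zeta). \tag{5.3}
$$
*Moreover, there is $c_0>0$ such that $\|\nabla f(x)\|\ge c_0\beta$ unless $x$ lies in the valley and $t>t_*$.*

**Proof.** The last term of $f_\ell$ has bounded derivatives up to order three. Its $ww$, $ws$, and $ss$ derivatives are $O(1/C_1)$, $O(1)$, and $O(C_1)$, respectively. Taking $C_1\ge2$ large, and then $C_2$ large, gives $\nabla^2_{yy}f_\ell\succeq I/2$.

Near the point (5.3) we have $C_1\rho(w/C_1)=w$. At that point $\nabla_yf_\ell=0$, because $R^\top R'$ is skew-symmetric. This proves (5.3).

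The bounds on $f_u$ hold because $\Xi'$ and $\Xi''$ are bounded and the middle term vanishes unless $\|w\|,\|\omega\|<2$. Since $\Xi(1-t)\ge\max\{0,-t\}$, the first and last terms of $f_u$ have a nonnegative sum at $y(x)$. Hence $f\ge-11$ everywhere and $f\ge0$ outside the valley, whereas $f(x_0)\le-\frac12$. So $\mathcal L$ lies in the valley.

In the valley, $\|z\|,\|\zeta\|<2$, and so $\rho(z)=z$. The Jacobian $Y$ of (5.3) then has a bounded inverse. Assumption 3.2 follows from $M=-BY$.

For the gradient bound, write $G=\Gamma(\sqrt{1+\|u\|^2}-t)$.

*Outside the valley,* the gradient in $(t,u)$ is $\big(\beta-G,\ Gu/\sqrt{1+\|u\|^2}\big)$. If $G\le\beta/2$, the first component suffices. Otherwise $\|u\|>\frac12$, since $\|u\|\le\frac12$ and $G>0$ would give $t<2$ and put $x$ in the valley. The second component then suffices.

*Inside the valley,* use the coordinates $t$ and $\tilde u=(R(t)z-e_1,\zeta-\kappa(t))$. This change of variables has a bounded Jacobian with bounded inverse. We have
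$$
f=\beta t-D(t)\theta(\|\tilde u\|^2)+\Xi\big(\sqrt{1+\|\tilde u\|^2}-t\big),
$$
because $\tilde u=u$ for $t\le6$, while both versions of the last term vanish for $t\ge5$. The derivatives in $t$ and in the radial direction of $\tilde u$ are
$$
\beta-D'\theta-G\qquad\text{and}\qquad 2D|\theta'|\,\|\tilde u\|+G\|\tilde u\|/\sqrt{1+\|\tilde u\|^2}.
$$
If $t\le0$, then $G=1$ and the first is at most $-\frac12$. If $0\le t\le t_*$, the first equals $\beta(1-2\theta)-G$, and there are three cases.

- If $\theta\ge\frac34$, the first derivative is at most $-\beta/2$.
- If $\frac14\le\theta\le\frac34$, the radial derivative exceeds a positive constant.
- If $\theta\le\frac14$, then $\|\tilde u\|$ exceeds a positive constant. Either $G\le\beta/4$ and the first derivative is at least $\beta/4$, or the radial derivative is $\Omega(\beta)$. ∎

**Proof of Theorem 5.1.** Take $\beta=2\epsilon/c_0$. Since $c$ is small, $\beta\le\frac12$ and $n$ is large. Suppose first that $T\ge1$.

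Consider a probe $(x,x')$ with $x'=(t',z',\zeta')$, and put $w'=R(t')\rho(z')$. At $(x,y(x'))$, the components of $\nabla f_\ell$ that involve $R$ are
$$
\begin{aligned}
\nabla_wf_\ell&=w'-R(t')\rho(z),\\
\partial_sf_\ell&=C_2(t'-t)-w'^\top R'(t')\rho(z),\\
\nabla_zf_\ell&=-\nabla\rho(z)^\top R(t')^\top w'=-\nabla\rho(z)^\top\rho(z').
\end{aligned}
$$
The transposed product cancels. Thus $y(x')$, $f_\ell$, and $\nabla f_\ell$ are determined by three requests to the gate containing $t'$, if there is one. We answer them by Lemma 5.3, starting with $w'$.

Call a gate *open* once it has received $q-1$ requests. Suppose that the method makes at most $T(q-1)/3$ probes. At the start of each probe, some gate is not yet open. Let $J$ be the first such gate.

Before answering, choose in order the vectors $\kappa_j$ with $j<J$ that have not yet been chosen. Each must be orthogonal to its predecessor and satisfy
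$$
|\kappa_j^\top\zeta'|\le\|\zeta'\|/4\quad\text{for the vector }\zeta'\text{ of every earlier probe}. \tag{5.4}
$$
There are at most $n^2$ probes, and $2n^2e^{-(d-1)/32}<1$. Such vectors therefore exist by (5.1). When the run ends, choose the remaining vectors by the same rule.

We check that $f_u$ and $\nabla f_u$ can be returned without knowing $\kappa_J,\dots,\kappa_T$.

- If $t'$ precedes the $J$th core, these vectors do not enter the answer.
- If $t'$ lies in that core, then $w'\perp e_1$ by Lemma 5.3, so $\|w'-e_1\|\ge1$.
- If $t'$ follows that core, then $\kappa(t')$ combines at most two vectors not yet chosen. By (5.4), $\kappa(t')^\top\zeta'\le\|\zeta'\|/2$, so $\|\zeta'-\kappa(t')\|^2\ge\frac34$.

In the last two cases, the middle term of $f_u$ vanishes together with its gradient. All answers are therefore consistent with one problem (5.2). No probed $x'$, including the output, lies in the valley beyond $t_*$. By Lemma 5.4, the gradient at the output has norm at least $2\epsilon$. Since $T\ge1$, we have $T(q-1)=\Omega(n+n/(\epsilon\log n))$.

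If $T=0$, then $n/(\epsilon\log n)=O(n)$, so an $\Omega(n)$ bound suffices. Let $R$ be the core matrix of one gate in $\mathbb R^n$. Take $x_0=0$, $f_\ell=\frac12\|y-Rx\|^2$, and $f_u=\sqrt{1+\|y-e_1\|^2}$. A probe is determined by the two requests $Rx'$ and $Rx$. With at most $(q-1)/2$ probes, the output satisfies $Rx\perp e_1$, and hence $\|\nabla f(x)\|\ge1/\sqrt2$. ∎

If $n\ge\epsilon^{-1-\delta}$ for a fixed $\delta>0$, then $\log(2+n\epsilon)=\Omega(\log n)$ and $\epsilon^{-1}=O(n/\log n)$. In this range, Theorems 4.1 and 5.1 agree up to factors depending only on $L$ and $\delta$.

### 5.2 Without full rank or without lower-level gradients

The last result shows that finite differences are optimal when either ingredient of our method is missing. Its proof is in Appendix A.

**Theorem 5.5.** *There are constants $L,c,C>0$ such that, if $\epsilon\le c$ and $n\ge\max\{2,C\epsilon^{-2}\log n\}$, finding an $\epsilon$-stationary point takes at least $cn\epsilon^{-2}$ probes in the worst case for:*

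1. *every passive method, under Assumption 3.1 with $m=n+1$;*
2. *every passive method that ignores $\nabla f_\ell$, under Assumptions 3.1 and 3.2 with $m=n$.*

## 6 Concluding remarks and future work

The error of BSG-1 has two sources: a missing baseline and a residual that is not aligned with $\nabla_yf_u$. Under a rank condition, both can be corrected by choosing UL points alone. The resulting method is optimal among deterministic passive methods in high dimension.

Our lower bounds do not cover randomized methods, or methods that exploit the intermediate iterates of a known LL solver. We have not proved that the term $\epsilon^{-2}$ in (1.3) is necessary in low dimension, nor optimized the dependence on $L$. Sampling errors enter only through the uniform bound $\nu$, so the optimal stochastic sample complexity is open. We have not tested the method numerically.

## Appendix A. Theorem 5.5

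**Proof.** We adapt the chain of [4] and split off its last active term with a smoothed indicator, as in [1].

*The chain.* Let $\lambda=10\epsilon$, $T=\lfloor\lambda^{-2}\rfloor$, and $\Psi(t)=\Gamma(2t-1)$. Let $\Phi$ be smooth, nonnegative, and nondecreasing, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. For $\zeta\in\mathbb R^T$, with $\zeta_0=1$, define
$$
F(\zeta)=-\sum_{i=1}^T\Psi(\zeta_{i-1})\Phi(\zeta_i),\qquad
E(\zeta)=-\sum_{i=1}^T\big(1-\Gamma(\Sigma_i)\big)\Psi(\zeta_{i-1})\Phi(\zeta_i),
$$
where $\Sigma_i=\sum_{l\ge i}\Gamma(4\zeta_l-1)^2$. Then $\|\nabla F\|\le C_0\sqrt T$ and $\|\nabla^2F\|=O(1)$.

The $i$th term of $E$ vanishes with all its derivatives unless $\zeta_{i-1}>\frac12$ and $\Sigma_i<1$. The latter forces $\zeta_l<\frac12$ for all $l\ge i$, so at most one index qualifies. On $\{\Sigma_i<1\}$ we have $\|\nabla\Sigma_i\|=O(\sqrt{\Sigma_i})=O(1)$. The second and third derivatives of $\Sigma_i$ are diagonal and bounded. Hence $E$ and its first three derivatives are $O(1)$.

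Let $U=[u_1,\dots,u_T]\in\mathbb R^{n\times T}$ have orthonormal columns, and put $\varrho=3(C_0+1)\sqrt T$. Define $\pi(x)=\varrho\,\rho(x/(\lambda\varrho))$, $\zeta(x)=U^\top\pi(x)$, and
$$
f(x)=\lambda^2F(\zeta(x))+\tfrac1{10}\|x\|^2,\qquad f_1(x)=\lambda^2E(\zeta(x)),\qquad f_0=f-f_1 .
$$
With $x_0=0$, the gap $f(x_0)-\inf f$ and the Hessian of $f_0$ are $O(1)$. Also $\|\nabla^if_1\|=O(\lambda^{2-i})$ for $0\le i\le3$.

We claim that $\zeta_T(x)<1$ implies $\|\nabla f(x)\|\ge2\epsilon$. If $\|x\|\ge2\lambda\varrho$, then
$$
\|\nabla f\|\ge\|x\|/5-\lambda C_0\sqrt T\ge\lambda .
$$
Otherwise $\pi(x)=x/\lambda$ locally. For the first $j$ with $\zeta_j<1$,
$$
u_j^\top\nabla f\le\lambda\big(-\Phi'(\zeta_j)+\zeta_j/5\big)\le-\lambda/5 .
$$

*The bilevel problems.* Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $v\in\mathbb R$, put
$$
\ell(x,v)=\tfrac12\big(v-\chi(v/\lambda)f_1(x)\big)^2 .
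$$
The $i$th derivatives of $\ell-v^2/2$ are $O(\lambda^{3-i})$ for $i\le3$. For small $\lambda$, both $\ell$ and its gradient vanish at $v=f_1(x)$.

For part 1, write $y=(\bar y,v)\in\mathbb R^{n+1}$ and take
$$
f_\ell=\tfrac12\|\bar y-x\|^2+\ell(\bar y,v),\qquad f_u=f_0(x)+v .
$$
Then $y(x)=(x,f_1(x))$, and $\nabla f_\ell(x,y(x'))=(x-x',\,x'-x,\,0)$.

For part 2, take
$$
f_\ell=\ell(x,y_1-x_1)+\tfrac12\sum_{i\ge2}(y_i-x_i)^2,\qquad f_u=f_0(x)+y_1-x_1 .
$$
Then $y(x)=x+f_1(x)e_1$ and $M=-I+O(\lambda)$.

In both cases $\nabla^2_{yy}f_\ell=I+O(\lambda)$, the required assumptions hold, and the reduced objective is $f$. The information used from a probe is determined by $f_1$, $f_0$, and $\nabla f_0$ at $x$ and $x'$.

*The resisting oracle.* Suppose that the run has at most $T\lfloor n/8\rfloor$ probes, and divide it into $T$ stages of at most $\lfloor n/8\rfloor$ probes each. In stage $j$, answer as if $\zeta_j=0$ and $\zeta_l<\frac14$ for all $l>j$. Under these conditions, the value of $E$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. The same holds for $F-E$ on a whole neighborhood. The answers therefore require only $u_1,\dots,u_{j-1}$.

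At the end of stage $j$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all points $\pi(x),\pi(x')$ of that stage. This leaves a subspace of dimension at least $n/2$. We also require $u_j$ to have inner product below $\frac14$ with all such points from earlier stages. There are at most $n^2$ of them, each of norm at most $3\varrho$. By (5.1), a suitable vector exists when $n^2e^{-n/(576\varrho^2)}<1$, which holds for large $C$.

All answers are consistent with the final $U$. The output has $\zeta_T<\frac14$, so it is not $\epsilon$-stationary. ∎
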